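# A Short Proof of the Sparsity-Sensitive Bounds for Distributed Mean Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Huang, Wang and Yi characterized the communication cost of distributed mean estimation in terms of Hoyer's measure of sparseness. We give short, self-contained proofs of their upper and lower bounds. For the lower bound, a single exponential moment replaces their mutual information calculation. The proof gives the stated constants for randomized, multi-round protocols and needs no divisibility assumption. For the upper bound, a code whose length is affine in the quantized magnitudes reduces the cost analysis to linearity of expectation.

## 1 Introduction

In *distributed mean estimation* (DME), a server wants to approximate the average of vectors held by $n$ clients while receiving as few bits as possible. The task arises whenever gradients or centroids are aggregated across machines, and these vectors are often sparse. Huang, Huang, Wang and Yi [7] determined how much communication sparsity can save. This paper gives a simpler proof of their result.

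### 1.1 Problem definition and notation

Client $i$ holds $X_i\in\mathbb R^d$. We regard the whole input $X=(X_1,\dots,X_n)$ as a vector in $\mathbb R^{nd}$ and put $F_1=\|X\|_1$ and $F_2=\|X\|_2^2$. Its sparseness, adapted in [7] from Hoyer [6], is $s=F_1^2/(ndF_2)$. The server outputs an estimate $\hat X$ of $\bar X=\frac1n\sum_iX_i$. The mean square error (MSE) is $\mathsf E\|\hat X-\bar X\|_2^2$, and the cost is the expected number of bits sent. Logarithms are in base 2.

The lower bound holds in the *broadcast model*. A deterministic protocol is a binary tree. At each internal node, a designated client announces a bit depending on its own vector, and that bit selects the next node. Each leaf carries an estimate. The string of announced bits is the *transcript*. A randomized protocol is a distribution over deterministic ones, which covers both public and private coins. The server has no input, so once the coins are fixed its messages can be omitted.

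For the upper bound, we follow [7] in charging $r$ bits for a real scalar.

### 1.2 Previous results

Suresh et al. [9] achieved an MSE of $O(F_2/n^2)$ with $O(nd)$ bits, up to lower order terms. Huang et al. [7] reduced the leading term to $nds\log(1/s+1)$ and proved a lower bound of the same order.

Their lower bound has two parts. The first shows that an accurate protocol leaves little conditional variance in the input. The second converts small variance into large communication. It splits a mutual information over blocks, replaces each posterior probability $p$ by $\min(p,1-p)$, compares the resulting entropy terms, applies Jensen's inequality twice, and analyzes the monotonicity of $x\log(nd/x)$. As written, the argument treats $C/n$ and $nd/C$ as integers, where $C$ is the parameter of Theorem 3.1 below. Its reduction to deterministic protocols also loses a factor of 4 in the error and 2 in the cost.

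More recently, Ye and Fan [10] obtained asymptotically tight bounds for sparse binary inputs by counting short messages. Their results concern $\ell_1$ error and one-round protocols.

### 1.3 Our contributions

First, we reprove the upper bound [7, Theorem 2.3]. We keep its rounding step and replace constant-weight coding by a variant of the Elias–Fano code [4].

Second, and mainly, we reprove the lower bound [7, Theorem 3.1]. We keep the variance observation [7, Lemma 3.4], which we prove in one display. We replace the second part by the fact that a set of inputs with a long mean vector has small probability. For the distribution of [7], this follows from $(b+1)^p\le 1+bp$ for $p\in[0,1]$. A second distribution covers every real $C$ in the stated range. The resulting trade-off is linear in the error and the cost, so randomization loses nothing.

Bounds of this type on conditional means are classical. They are known as level-1 inequalities or Chang's lemma [2, 8], and proving them by exponential moments is standard. Han, Özgür and Weissman [5] used such a bound for broadcast protocols in statistical estimation. Our contribution is to apply this method to DME, with elementary estimates that give the exact statement of [7].

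## 2 Sparsity-Sensitive DME Protocol

**Overview of our techniques.** After rounding, each client holds a multiset of signed coordinates. We spend the same number of bits on every element of the multiset, so only its expected size matters.

### 2.1 The Protocol

Fix $0<C\le nd$ and let $k=\lceil\log(nd/C)\rceil$.

**1. (Initialization)** The clients report $\|X_i\|_1$ and the server returns $F_1$, using $2nr$ bits in total. If $F_1=0$, the server outputs $0$. Otherwise let $F=F_1/C$.

**2. (Quantization)** Each $|X_{ij}|/F$ is independently rounded up or down to an integer $v_{ij}$ with $\mathsf E v_{ij}=|X_{ij}|/F$.

**3. (Encoding)** The coordinates are split into $\lceil d/2^k\rceil$ groups of size at most $2^k$, which client $i$ processes in order. For each coordinate $j$ in the current group, it sends $v_{ij}$ copies of a record consisting of the bit 1, the sign of $X_{ij}$, and the $k$-bit position of $j$ in the group. It closes the group with the bit 0.

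**4. (Decoding)** The server reads off the $v_{ij}$ and the signs, and outputs $\hat X_j=\frac Fn\sum_i\operatorname{sign}(X_{ij})v_{ij}$.

The estimate is unbiased, and $\sum_{i,j}\mathsf Ev_{ij}=C$. If $\mathsf Ev_{ij}$ has fractional part $f$, then $\mathsf{Var}(v_{ij})=f(1-f)\le\mathsf Ev_{ij}$. Hence the MSE is at most $F^2C/n^2$. The expected length of Step 3 is

$$(k+2)C+n\lceil d/2^k\rceil\le C\log\frac{nd}{C}+4C+n .$$

This proves the following theorem, which implies [7, Theorem 2.3].

**Theorem 2.1.** *For every $0<C\le nd$, there is a DME protocol with MSE at most $F_1^2/(Cn^2)$ and cost at most $C\log\frac{nd}{C}+4C+n+2nr$.*

If the clients also learn $F_2$ in Step 1, they can take $C=F_1^2/F_2=nds$.

**Corollary 2.2.** *An MSE of $F_2/n^2$ is achievable at cost $nds\log\frac1s+O(nds+nr)$.*

## 3 Lower Bound

We now prove the main result.

**Theorem 3.1.** *For every real $C$ with $n\le C\le nd/2$, there is a family of inputs with $F_1=F_2=C$ such that the following holds. Every randomized broadcast protocol with MSE at most $F_1^2/(4n^2C)=C/(4n^2)$ on the family has cost at least $\frac C2\log\frac{nd}{2C}$ on some member of it.*

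**Corollary 3.2.** *For every $\frac1d\le s\le\frac12$, there is a family of inputs of sparseness $s$ on which an MSE of $F_2/(4n^2)$ requires cost at least $\frac{nds}2\log\frac1{2s}$.*

*Proof.* Take $C=nds$ in Theorem 3.1. ∎

**From conditional means to communication.** Let $X$ be a random input with finite support. For a nonempty subset $R$ of the support, write $\mathsf{Pr}[R]$ for its probability and $M_R=\mathsf E[X\mid X\in R]\in\mathbb R^{nd}$ for its mean.

**Lemma 3.3.** *Let $X_1,\dots,X_n$ be independent, with $\|X\|_2^2=C$ always. Suppose that $\alpha,\kappa\ge0$ satisfy*

$$\log\frac1{\mathsf{Pr}[R]}\ge\alpha\|M_R\|_2^2-\kappa\qquad\text{for all }R.\tag{1}$$

*Then every randomized protocol with MSE at most $\mathcal E$ on the support has cost at least $\alpha(C-n^2\mathcal E)-\kappa$ on some input in the support.*

*Proof.* Consider first a deterministic protocol, with average cost $T$ and average squared error $D$ under $X$. Let $\pi$ be its transcript and $R_\pi$ the set of inputs producing $\pi$. Each bit constrains only its sender's vector, so $R_\pi$ is a product set. Given $\pi$, the $X_i$ are therefore independent and $\hat X$ is constant. Writing $\mathsf{Var}(V)=\mathsf E\|V-\mathsf EV\|_2^2$, we get

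$$n^2\,\mathsf E\big[\|\hat X-\bar X\|_2^2\mid\pi\big]\ge\mathsf{Var}\Big(\sum_iX_i\,\Big|\,\pi\Big)=\sum_i\mathsf{Var}(X_i\mid\pi)=C-\|M_{R_\pi}\|_2^2 .$$

The transcripts are prefix-free, so $\sum_\pi2^{-|\pi|}\le1$. Jensen's inequality then gives $\mathsf E\log(2^{-|\pi|}/\mathsf{Pr}[R_\pi])\le0$, which is the usual source coding bound [3]. Together with (1), this yields

$$T\ge\mathsf E\log\frac1{\mathsf{Pr}[R_\pi]}\ge\alpha\,\mathsf E\|M_{R_\pi}\|_2^2-\kappa\ge\alpha(C-n^2D)-\kappa .$$

This inequality is linear in $T$ and $D$. For a randomized protocol, average it over the coins. The average of $D$ is at most $\mathcal E$, and some input costs at least the average of $T$. ∎

It remains to find a distribution satisfying (1). Fix $R$ and write $M=M_R$. The conditional mean of $\langle X,M\rangle$ on $R$ is $\|M\|_2^2$, so Jensen's inequality gives, for every $\lambda>0$,

$$\mathsf{Pr}[R]\cdot\lambda^{\|M\|_2^2}\le\mathsf E\big[\mathbf 1_{X\in R}\,\lambda^{\langle X,M\rangle}\big]\le\mathsf E\,\lambda^{\langle X,M\rangle}.\tag{2}$$

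The last expectation is under the original distribution, so it factors over independent blocks of $X$.

**Input distribution.** We begin with the case treated in [7], where $C/n$ and $b=nd/C$ are integers, and use the distribution given there. Split each client's coordinates into $C/n$ blocks of size $b$. Independently in each block, set one uniformly chosen coordinate to 1 and the others to 0. Then $F_1=F_2=C$.

**Lemma 3.4.** *This distribution satisfies (1) with $\alpha=\log(b+1)$ and $\kappa=C$.*

*Proof.* The restriction $M_B$ of $M$ to a block $B$ is a probability vector. Hence $p_B=\langle X_B,M_B\rangle$ lies in $[0,1]$ and has mean $1/b$. By convexity, $(b+1)^{p_B}\le1+bp_B$, and the right side has mean 2. Multiplying over the $C$ blocks gives $\mathsf E(b+1)^{\langle X,M\rangle}\le2^C$. Now apply (2). ∎

By Lemma 3.3 with $\mathcal E=C/(4n^2)$, the cost is at least

$$\frac{3C}4\log(b+1)-C\ \ge\ \frac C2\log\frac b2 ,$$

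since $(b+1)^3\ge b(b+1)^2\ge4b^2$. This proves Theorem 3.1 in the divisible case.

### 3.1 Arbitrary $C$

To remove the divisibility assumption, we change only the distribution. This subsection and Lemma 3.3 together prove the whole theorem, without Lemma 3.4.

**Input distribution.** Let $c=C/n\in[1,d/2]$ and $\beta=nd/(2C)\ge1$. We choose $\lceil c\rceil$ positive *heights* $a_j$ with

$$\sum_ja_j=\sum_ja_j^2=c,\qquad a_j^2\le\tfrac32 .$$

If $c$ is an integer, take all heights equal to 1. Otherwise let $f=c-\lfloor c\rfloor$, and take $\lfloor c\rfloor-1$ ones together with the two numbers $\frac12\big(1+f\pm\sqrt{1-f^2}\big)$. These two have sum $1+f$ and sum of squares $1+f$, and both lie in $\big(0,\frac{1+\sqrt2}2\big]\subset\big(0,\sqrt{3/2}\big)$.

Each client reserves disjoint blocks of sizes $\lceil\beta a_j^2\rceil$, one for each height. The blocks fit, because their total size is an integer smaller than

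$$\beta c+\lceil c\rceil\le d/2+\lceil d/2\rceil<d+1 .$$

In its $j$th block, the client sets one uniformly chosen coordinate to $\pm a_j$ with a uniform sign. All choices are independent, and all other coordinates are 0. Again $F_1=F_2=C$.

**Lemma 3.5.** *This distribution satisfies (1) with $\alpha=\frac23\log\beta$ and $\kappa=0$.*

*Proof.* For a block $B$ of height $a$, let $Z_B=\frac23\langle X_B,M_B\rangle$. This variable is symmetric. All entries of $X$, and hence of $M$, have absolute value at most $\sqrt{3/2}$. Therefore

$$|Z_B|\le1,\qquad\mathsf EZ_B^2=\frac49\cdot\frac{a^2}{|B|}\|M_B\|_2^2\le\frac4{9\beta}\|M_B\|_2^2 .$$

We bound its exponential moment as in Bennett's inequality [1]. For $|z|\le1$ and $\theta\ge0$, the power series of $\cosh$ gives

$$\cosh(\theta z)\le1+z^2(\cosh\theta-1)\le1+\tfrac12e^\theta z^2 .$$

Take $e^\theta=e\beta$. By symmetry, and since $e\le3$,

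$$\mathsf E(e\beta)^{Z_B}=\mathsf E\cosh(\theta Z_B)\le1+\frac{2e}9\|M_B\|_2^2\le e^{\frac23\|M_B\|_2^2}.$$

Multiplying over all blocks and using (2) with $\lambda=(e\beta)^{2/3}$, we obtain

$$\mathsf{Pr}[R]\cdot(e\beta)^{\frac23\|M\|_2^2}\le e^{\frac23\|M\|_2^2}.$$

Thus $\mathsf{Pr}[R]\le\beta^{-\frac23\|M\|_2^2}$, as required. ∎

*Proof of Theorem 3.1.* Take the support of this distribution as the family. By Lemmas 3.3 and 3.5, a protocol with MSE at most $C/(4n^2)$ has, on some input, cost at least

$$\frac23\Big(C-\frac C4\Big)\log\beta=\frac C2\log\frac{nd}{2C}.\qquad∎$$
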